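# Moving between facets of T-space with a bounded number of segments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gomory and Johnson expected that any facet of the one-row infinite group problem could be moved to any other through a continuous family of facets, and they gave an example. We prove this for continuous piecewise linear facets and every right-hand side, using a family in which the number of segments stays bounded. The bound depends on the two end facets. Each such facet can be moved to the mixed integer facet without ever worsening the coefficients of the continuous variables. We also determine which continuous piecewise linear minimal functions these families can reach in the limit. The number of segments that a facet needs in order to come within $\varepsilon$ of such a function is either bounded or of exact order $1/\varepsilon$, and a condition on paths of length three decides which.

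## Background, literature, and the contributions of this paper

Gomory and Johnson [1] treat the facets of the group problem of [2] as parts of a single surface. They argue that one should be able to travel on this surface from any facet to any other. In their Section 3.7 they illustrate this with a route from one three-slope facet to the mixed integer facet. The route is made of one-parameter families, each a finite set of segments whose endpoints move. Do such routes always exist?

Later work gives reasons for doubt. Facets can have arbitrarily many slopes [4]. A piecewise linear function can be a facet because certain distances between its breakpoints have an irrational ratio, while nearby rational functions of the same shape are not facets [5]. There are also facets that are not piecewise linear [3]. These lie outside our scope.

The closest results concern approximation. Basu, Hildebrand and Molinaro [7] showed that, for a rational right-hand side, two-slope facets are uniformly dense in the continuous minimal functions. Lebair and Basu [10] extended density to several rows. For rational piecewise linear functions, Köppe and Zhou [8] gave an approximation that preserves the values on a grid and uses a mesh of order $\varepsilon$. These constructions give sequences of facets on finer and finer grids. They do not give a continuous family, or a way of leaving a given facet with boundedly many segments. We show that both can always be had.

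Section 1 states the two main theorems. Section 2 develops the tools and settles the two-slope case. Section 3 introduces frames, which produce facets with any number of slopes and can be shrunk until only two slopes remain. Section 4 shows that every piecewise linear facet is a limit of a family of frames, which completes the route. Section 5 counts the segments needed for approximation, and Section 6 lists open questions.

## 1. Facets and deformations

### 1.1. Valid functions, minimal functions and facets

Let $G=\mathbb R/\mathbb Z$ and fix a right-hand side $f\in(0,1)$, the $u_0$ of [1]. No data are assumed rational.

A *path* is a finite list of elements of $G$ with sum $f$. A function $\pi\ge0$ is *valid* if its values add up to at least 1 on every path. A path *lies on* $\pi$ if they add up to exactly 1. A valid function is *minimal* if no other valid function is below it. It is a *facet* if no other valid function, continuous or not, has all of its paths lying on it. Put
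$$E(\pi)=\{(x,y):\pi(x)+\pi(y)=\pi(x+y)\}.$$
We use the following known results.

* **Minimality Theorem** [2]. A function $\pi\ge0$ is minimal if and only if $\pi(0)=0$, $\pi$ is subadditive, and $\pi(x)+\pi(f-x)=1$ for all $x$.
* **Facet Theorem** [1, 6], in the form of [9, Lemma 4.3 and Theorem 4.4]. For minimal $\pi,\pi'$, we have $E(\pi)\subseteq E(\pi')$ if and only if every path on $\pi$ lies on $\pi'$. A minimal $\pi$ is a facet if and only if this forces $\pi'=\pi$.
* **Interval Lemma** [1], as in [5, Lemma 1.7]. If $\pi$ is bounded and $U\times V\subseteq E(\pi)$ for nondegenerate closed intervals $U,V$, then $\pi$ is affine on $U$, $V$ and $U+V$, with a common slope.
* **Two Slope Theorem** [1, 2, 6]. A piecewise linear minimal function with two slopes is a facet.

Throughout, *piecewise linear* means continuous with finitely many segments.

### 1.2. Slopes

Let $\pi$ be piecewise linear and minimal, with slopes $s^+$ and $s^-$ to the right and left of 0. By subadditivity all slopes lie in $[s^-,s^+]$. Hence $s^+\ge1/f$ and $s^-\le-1/(1-f)$. We call $s^\pm$ *extreme* and all other slopes *intermediate*. Put $K=s^+-s^-$ and
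$$\sigma(y)=\max(s^+y,\,s^-y),\qquad \gamma(x)=\min_{y\in x+\mathbb Z}\sigma(y),\qquad \gamma_N(x)=\gamma(Nx)/N .$$
These functions are subadditive, and $\gamma_N\le\gamma$. A piecewise linear function $w$ on $G$ has all its slopes in $[s^-,s^+]$ exactly when $w(x+y)\le w(x)+\gamma(y)$ for all $x,y$. When $s^+=1/f$ and $s^-=-1/(1-f)$, the function $\gamma$ is the *mixed integer facet*.

The zeros of $\pi$ form a cyclic group $Z$ of some finite order $m$, and $\pi$ is invariant under $Z$. Consequently $\gamma_N\le\pi$ for every large multiple $N$ of $m$.

### 1.3. The main theorems

**Definition 1.** A *deformation* is a family $\pi_t$, $0\le t\le1$, of piecewise linear functions that is continuous in the uniform norm, and whose slopes and numbers of segments are bounded independently of $t$.

**Theorem 1.** *Deformation Theorem: Every piecewise linear facet $\pi$ is joined to the mixed integer facet by a deformation consisting of facets. Along it $s^+$ never increases, $s^-$ never decreases, and no member has more distinct slopes than $\pi$. In particular, any two piecewise linear facets with the same right-hand side are joined by a deformation consisting of facets.*

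The coefficients of continuous variables in a cut are proportional to $s^+$ and $|s^-|$, so they never get worse on the way to the mixed integer facet.

Call $x$ *decomposable* for $\pi$ if $x=y+z$ for some nonzero $y,z$ with $(y,z)\in E(\pi)$. This says that the path $(f-x,y,z)$ lies on $\pi$. A *free interval* is a nonempty open interval of points $x$ for which neither $x$ nor $f-x$ is decomposable. Interior points of segments of extreme slope are decomposable. If $m\ge2$, there is no free interval, because we can split off a nonzero element of $Z$.

**Theorem 2.** *Segment Count Theorem: Let $\pi$ be piecewise linear and minimal. Let $S(\varepsilon)$ be the least number of segments of a piecewise linear facet within uniform distance $\varepsilon$ of $\pi$.*

*(a) If $\pi$ has no free interval, there is a deformation with $\pi_0=\pi$ in which $\pi_t$ is a facet for every $t>0$. Hence $S(\varepsilon)$ is bounded.*

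*(b) If $\pi$ has a free interval, then $S(\varepsilon)=\Theta(1/\varepsilon)$ as $\varepsilon\to0$.*

The following standard perturbation argument is the only use we make of the assumption that the starting function is a facet.

**Lemma 1.** *Free Interval Lemma: A piecewise linear facet has no free interval.*

*Proof.* Suppose $J$ is free. Shrink it so that $J$ and $f-J$ are disjoint and avoid 0 and $f$. Let $\varphi$ be a tent function on $J$, extended to $f-J$ by $\varphi(f-x)=-\varphi(x)$, and zero elsewhere.

A path of length three on $\pi$ that meets $J\cup(f-J)$ has a zero member. So $\varphi$ sums to zero on every path of length three on $\pi$, which gives $E(\pi)\subseteq E(\varphi)$.

The subadditivity slacks of $\pi$ and $\varphi$ are affine on the cells of one finite subdivision of $G^2$. Checking its vertices shows that $\pi+t\varphi$ is subadditive for small $t$. This function is bounded, hence nonnegative, and so it is minimal. That contradicts the Facet Theorem. ∎

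## 2. Tools for moving facets

### 2.1. Completion

Subadditivity is easy to preserve in a moving family, but symmetry is not. We therefore restore symmetry afterwards. Write $w^*(x)=1-w(f-x)$.

Take $N$ with $\max\gamma_N\le1/6$. Let $\zeta$ be the translate of the sawtooth $\gamma_N$ whose graph has the midpoint of a rising segment at $(f/2,1/2)$. Then
$$\zeta^*=\zeta,\qquad \zeta\ge5/12,\qquad \zeta(x+y)\le\zeta(x)+\gamma_N(y).$$

**Lemma 2.** *Completion Lemma: Let $u$ be piecewise linear and subadditive, with $u(0)=0$, $u(f)\ge1$ and $u\ge\gamma_N$. Then*
$$\hat u=\operatorname{median}(u^*,\zeta,u)$$
*is minimal, and $u^*\le\hat u\le u$. We have $\hat u=u$ wherever $\hat u<5/12$. For every minimal $\pi$, $\|\hat u-\pi\|_\infty\le\|u-\pi\|_\infty$.*

*Proof.* Since $u(x)+u(f-x)\ge1$, we have $u^*\le u$. Thus $\hat u=\max(u^*,\min(u,\zeta))$, which gives the last three assertions. It also gives $\hat u\ge0$ and $\hat u(0)=0$. The operation $*$ permutes the three arguments of the median, so $\hat u^*=\hat u$.

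Given this symmetry, subadditivity means that $\hat u(x)+\hat u(y)+\hat u(z)\ge1$ whenever $x+y+z=f$.

*Case 1:* $u\le\zeta$ at two of the points, say $x$ and $y$. The sum is at least $u(x)+u(y)+1-u(x+y)\ge1$.

*Case 2:* $u\le\zeta$ only at $x$. The sum is at least $\gamma_N(x)+\zeta(y)+1-\zeta(x+y)\ge1$.

*Case 3:* $u\le\zeta$ at none of them. The sum is at least $5/4$. ∎

Keeping half of a subadditive function and reflecting it is also the method of [7] and [8]. A similar device enlarges a numerical semigroup to an irreducible one [12]. The median is convenient here because it is continuous in its arguments, creates no new slopes, and multiplies their total number of segments by at most a constant.

### 2.2. Generators

Let $W$ be a finite union of points and closed segments in the cylinder $G\times\mathbb R$, each of horizontal length less than 1. We call these its *pieces*, and we call the points of $W$ *generators*. Suppose all generators have height at least $h>0$. Extending the two-slope fill-in of [2], put
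$$u_W(x)=\min\Big\{z_1+\dots+z_r+\gamma(x-x_1-\dots-x_r)\ :\ r\ge0,\ (x_j,z_j)\in W\Big\}.\tag{1}$$

The *depth* of $W$ is the least $L$ such that the minimum is always attained with $r\le L$. It is at most $\max\gamma/h$. For fixed $L$, the minimum over lists with $r\le L$ depends continuously on $W$ in the Hausdorff metric, uniformly in $x$.

**Lemma 3.** *Generator Lemma: The function $u_W$ is subadditive, equals $\gamma$ near 0, and is piecewise linear with slopes in $[s^-,s^+]$. Its number of segments is bounded in terms of the depth and the number of pieces.*

*For all but finitely many $x$ at which its slope is intermediate, the following holds. There are a piece of $W$, the graph of an affine function $\ell$, an interior point $x_1$ of its domain, and a possibly empty list of generators with sum $(w,H)$, such that $x=x_1+w$ and*
$$u_W(x'+w)=\ell(x')+H\quad\text{for all } x' \text{ near } x_1 .\tag{2}$$

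*Proof.* Concatenating lists gives subadditivity and $u_W(x+y)\le u_W(x)+\gamma(y)$. Near 0 the empty list is best.

Fix the pieces that contain the generators, and write the last term of (1) as $s^+y^+-s^-y^-$ with $0\le y^\pm\le1$. For each of boundedly many real lifts of $x$, we obtain a linear program with one equation and bounded variables. It has an optimum at which all variables but one are at their bounds. So $u_W$ is the lower envelope of boundedly many segments.

For all but finitely many $x$, the remaining variable is strictly between its bounds and $u_W$ is affine near $x$. Moving that variable gives an affine majorant that touches $u_W$ at $x$, and therefore equals $u_W$ near $x$. If the slope is intermediate, the variable is not $y^\pm$. The $\gamma$-term then vanishes, and we have (2). ∎

### 2.3. Two-slope facets

**Theorem 3.** *Two-Slope Deformation Theorem: Theorem 1 holds when $\pi$ has two slopes.*

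*Proof.* Choose $N$ with $\gamma_N\le\pi$ and $\max\gamma_N\le1/6$. Put
$$u_t=\min(\pi+t,\ \gamma),\qquad 0\le t\le\max\gamma .$$
This function is subadditive, because $\pi$ and $\gamma$ are subadditive and $\pi(x+y)\le\pi(x)+\gamma(y)$. Also $u_t(0)=0$ and $u_t\ge\pi$, so the Completion Lemma applies. The functions $\hat u_t$ have only the slopes $s^\pm$ and are therefore facets. They lead from $\pi$ to $\hat\gamma$.

Now move $(s^+,s^-)$ linearly to $(1/f,\,-1/(1-f))$, keeping $N$ fixed and letting $\gamma$ and $\zeta$ follow. Throughout, $\gamma(f)\ge1$ and $\max\gamma_N\le1/6$. So $\hat\gamma$ remains a two-slope facet. At the end $\gamma$ is the mixed integer facet, and $\hat\gamma=\gamma$. ∎

## 3. Frames

### 3.1. Blocks and frames

In the rest of the route $s^+$ and $s^-$ stay fixed. We need facets that remain facets while their segments of intermediate slope shrink. We arrange that these segments come with a supply of paths to which the Interval Lemma applies.

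**Definition 2.** A *block* consists of $k\ge3$ closed real intervals $I_i$ of length less than 1, carrying affine functions $\ell_i$ with a common intermediate slope. A *solution* is a choice of $x_i\in I_i$ with $\sum x_i=f$. We require:

1. $\sum\ell_i(x_i)=1$ for every solution.
2. There is a *margin* $\rho>0$ with the following property. For each $i$, every point of $I_i$ is the $i$th coordinate of a solution whose other coordinates are at distance at least $\rho$ from the ends of their intervals.

A *frame* $W$ is the union of finitely many points and the graphs from finitely many blocks, at least one, with a common margin $\rho$. We require $u_W(f)\ge1$. We also require every generator $(x,z)$ to satisfy $z\ge\max(h,\gamma_N(x))$, where $0<h<1/6$.

For a frame, $u_W\ge\gamma_N$, so $\hat u_W$ is minimal. It need not be a facet, since the slopes of the blocks may be free to turn. We prevent this by interrupting every segment with a small notch.

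### 3.2. Notches

**Construction 1:** Let the blocks of a frame have $n$ intervals in all. Put
$$\lambda=\frac h{4K},\qquad g=\frac{\lambda\rho}{20n^4}.$$
In each interval $I$, mark the point $c_I$ at distance $\lambda|I|$ from the end where its affine function is lower. Use the left end if the slope is 0. Let
$$b(x)=K\max\big(0,\ g-\min_I\operatorname{dist}_G(x,c_I)\big).$$
Raise every generator $(x,z)$ of every block to $(x,z+b(x))$, and call the resulting set $W^b$. Put $u=u_{W^b}$ and $\theta=\hat u$.

**Theorem 4.** *Notch Theorem: The function $\theta$ is a facet. Its slopes are among $s^+$, $s^-$ and the slopes of the blocks.*

*Proof.* Since $u\ge u_W$, the Completion Lemma shows that $\theta$ is minimal. The raised pieces have slopes $s\pm K$, where $s$ is a block slope. These lie outside $[s^-,s^+]$, so only unraised pieces can occur in (2). This proves the assertion about slopes.

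Let $\theta'$ be minimal with $E(\theta)\subseteq E(\theta')$. Where both functions are affine, call the pair (slope of $\theta$, slope of $\theta'$) the *type* of the point. We will show that all types lie on one line.

*(A) Extreme slopes.* Near 0 we have $\theta=\gamma$. By the Interval Lemma, $\theta'$ is linear on each side of 0, and by subadditivity it is Lipschitz. Let $P^+$ and $P^-$ be the types on the two sides of 0.

If $x$ is interior to a segment of $\theta$ of slope $s^+$, then $(x,y)\in E(\theta)$ for small $y>0$. Hence that segment has type $P^+$. In the same way, every segment of slope $s^-$ has type $P^-$.

*(B) Blocks.* The set $\Gamma=\{b>0\}$ has measure at most $2ng$. Put $d=4ng$, which is less than $\rho/2$. We claim that every $x\in I_i$ belongs to a solution whose other coordinates are farther than $d$ from $\Gamma$ and from the ends of their intervals.

Start with the solution given by the margin. Add $t(1,\dots,1,-(k-2))$ to its other $k-1$ coordinates, where $|t|\le\rho/(2n)$. Each coordinate moves by less than $\rho/2$. The $d$-neighborhood of $\Gamma$ has measure at most $10n^2g$. So the values of $t$ that put some coordinate in this neighborhood have measure at most $10n^3g<\rho/n$. This proves the claim.

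For a solution avoiding $\Gamma$, we have $\theta(x_j)\le u(x_j)\le\ell_j(x_j)$ for all $j$. The right sides add up to 1 and $\theta$ is valid, so equality holds. Thus $\theta=\ell_i$ on $I_i\setminus\Gamma$, and all such solutions are paths on both $\theta$ and $\theta'$.

Let $x$ be interior to $I_i\setminus\Gamma$, and take a solution as in the claim. We can vary $x$ and a second coordinate independently while a third compensates. Any two members of a path on $\theta'$ form a pair in $E(\theta')$. By the Interval Lemma, $\theta'$ is affine near $x$. Hence it is affine on each component of $I_i\setminus\Gamma$, for every $i$.

Now take any $x\in I_i\setminus\Gamma$, a solution as in the claim, and an index $j\ne i$. For $x'\in I_i\setminus\Gamma$ with $|x'-x|\le d$, letting $x_j$ compensate gives
$$\theta'(x')-\theta'(x)=\theta'(x_j)-\theta'\big(x_j-(x'-x)\big).$$
The right side is linear in $x'-x$, because $[x_j-d,x_j+d]$ lies in one component of $I_j\setminus\Gamma$. The gaps in $I_i\setminus\Gamma$ have length at most $d/2$, so these local descriptions fit together. Therefore *$\theta'$ agrees with a single affine function on all of $I_i\setminus\Gamma$*, and its slope is the same for every interval of the block. So each block $B$ has a type $P_B$.

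*(C) The remaining points.* Suppose $\theta=u$ near $x$, the slope there is intermediate, and (2) holds. Then $x_1$ is interior to an unraised piece of some block $B$. For $x'$ near $x_1$,
$$\theta(x'+w)\le\theta(x')+\theta(w)\le\ell(x')+H=\theta(x'+w).$$
So $(x',w)\in E(\theta)$, and $x$ has type $P_B$. Moreover,
$$x=x_1\quad\text{or}\quad\theta(x_1)\le\theta(x)-h.\tag{3}$$

If $\theta=u^*$ near $x$, then $\theta=u$ near $f-x$, and $x$ has the same type as $f-x$ by symmetry. If $\theta=\zeta$ near $x$, part (A) applies. Thus all but finitely many points have one of the types $P^\pm$, $P_B$.

*(D) Uniqueness.* Suppose the convex hull of these types has a vertex $P$ other than $P^\pm$. Among all intervals in blocks of type $P$, choose $I$ whose function $\ell$ has the least minimum value $z_0$. A solution has at least three heights adding up to 1, so $z_0\le1/3$.

Let $(p,q)$ be the component of $\Gamma$ containing $c_I$. Since $2ng<\lambda|I|$, its closure lies inside $I$, within $2\lambda|I|$ of the lower end. Hence $\ell\le z_0+h/2<5/12$ on it.

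By (B), the difference quotients of $\theta$ and $\theta'$ between $p$ and $q$ form the pair $P$. So $P$ is the average of the types over $(p,q)$. Since $P$ is a vertex, all but finitely many points of $(p,q)$ have type $P$. Therefore $\theta=\ell<5/12$ on $(p,q)$, and so $\theta=u$ there.

Apply (C) to a point $x\in(p,q)$ outside the finite exceptional set. The point $x_1$ belongs to a block of type $P$. It differs from $x$, because $x_1\notin\Gamma$. By (3), its height is at most $z_0-h/2$. This contradicts the choice of $z_0$.

All types therefore lie on the line through $P^+$ and $P^-$. Integrating gives $\theta'(x)=\alpha\theta(x)+\beta x$ for some constants $\alpha,\beta$. Periodicity gives $\beta=0$, and the value at $f$ gives $\alpha=1$. By the Facet Theorem, $\theta$ is a facet. ∎

### 3.3. Shrinking a frame

**Theorem 5.** *Shrinking Theorem: The facet of Construction 1 is joined to a two-slope facet by a deformation consisting of facets. Along it $s^\pm$ are fixed, and all intermediate slopes are slopes of the blocks.*

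*Proof.* Choose a solution $(x_i^0)$ in each block. For $0<\tau\le1$, replace $I_i$ by $x_i^0+\tau(I_i-x_i^0)$ and keep $\ell_i$. The result is a block with margin $\tau\rho$. Generators have only been removed, so the value of (1) at $f$ is still at least 1. We have a frame with the same $h$ and $n$, and the Notch Theorem gives a facet for each $\tau$.

The notched sets vary continuously, and they have bounded depth and boundedly many pieces. As $\tau\to0$ they tend to a finite set of points. The function (1) of that set has only the slopes $s^\pm$, so its completion is a two-slope facet. ∎

## 4. Leaving a given facet

Let $\pi$ be piecewise linear and minimal, with no free interval and at least one intermediate slope. Its own segments need not form blocks. For example, a segment may lie only on paths that consist of two moving points and one fixed breakpoint. This is what happens in the irrational example of [5].

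We will replace each breakpoint by a small convex polygon, so that it too can move. This raises the breakpoint, and we compensate by lowering the segments.

### 4.1. Patterns

Let $V$ be the set of nonzero points that are breakpoints of $\pi$ or belong to $f/2+Z$. Let $\kappa>0$ be the least value of $\pi$ on $V\setminus Z$ and on the closed segments of intermediate slope.

Let $Y$ be the set of interior points of these segments that cannot be written as $y+z$ with $(y,z)\in E(\pi)$ and $\pi(y),\pi(z)>0$. Suppose an interior point $x$ can be so written. Then
$$\pi(x+t)\le\pi(y+t)+\pi(z),$$
with equality at $t=0$. So $y$ is a breakpoint or is interior to a segment with the same slope as at $x$. The same holds for $z$, and therefore $\pi(y),\pi(z)\ge\kappa$.

The pairs in $E(\pi)$ satisfying these last inequalities form a compact polyhedral set. Hence $Y$ is a finite union of open intervals. It is invariant under $Z$. Put
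$$X=Y\cap\big(f/2,\ f/2+1/m\big).$$
Then
$$X\cap(f-X)=\emptyset.\tag{4}$$
For $m\ge2$ this follows from the position of $X$. For $m=1$, a component of the intersection would be a free interval.

Call $x$ an *additive sum* of $x_1,\dots,x_r$ if $x=\sum x_j$ and $\pi(x)=\sum\pi(x_j)$. By induction on height, every interior point of a segment of intermediate slope is an additive sum of at most $1/\kappa$ points of $Y\cup(V\setminus Z)$. Every point of $Y$ lies in $X+Z$ or in $V$. Collecting the elements of $Z$ into one, we obtain:

> (∗) Every interior point of a segment of intermediate slope is an additive sum of at most $1+1/\kappa$ points of $X\cup V$, at most one of which is in $Z$.

In particular $X$ is not empty, since only finitely many points are such sums of points of $V$ alone.

A *tight list* is a path on $\pi$ with $p\ge1$ members in $X$ and $r\ge0$ members in $V$, fewer than $m$ of them in $Z$. Its length is at most $m+1/\kappa$. Its members in $X$ all have the same slope, since otherwise moving two of them in opposite directions would violate validity. Applying (∗) to $f-x$ shows that every $x\in X$ belongs to a tight list.

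Only finitely many points of $X$ occur in tight lists with $p=1$. Let $D$ be a finite set containing them, and call the components of $X\setminus D$ *cells*. A *pattern* consists of cells $J_1,\dots,J_p$ and points $v_1,\dots,v_r$ of $V$, lifted to $\mathbb R$, such that
$$Q=\Big\{(x_i)\in\prod J_i\ :\ \sum x_i+\sum v_j=f\Big\}$$
is nonempty and consists of tight lists. Because the slopes agree, one tight list in $Q$ makes all of them tight.

There are finitely many patterns, up to changes of lift that give the same lists. Every pattern has $p\ge2$, and (4) gives $p+r\ge3$. The projections of $Q$ onto its coordinates are open intervals.

### 4.2. Lowering the segments

Given a number $\delta_J$ for each cell, define the *slack* of a pattern to be $r+\sum_i\delta_{J_i}$.

**Lemma 4.** *Filling Lemma: The finite set $D$ and numbers $\delta_J\le0$ can be chosen so that every pattern has nonnegative slack, and the projections of the patterns of slack zero cover all but finitely many points of $X$.*

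The proof is in Appendix A. We fix such a choice.

### 4.3. Frames converging to π

Choose a convex piecewise linear function $\psi\ge\sigma+1$ on a compact interval containing 0. Give it one edge of horizontal length 2 for each intermediate slope $s$ of $\pi$. Let $y_s$ be the midpoint of the domain of that edge, and put
$$e(s)=\min_y\big(\psi(y)-sy\big)\ge1 .$$
The minimum is attained along the whole edge of slope $s$.

For small $\varepsilon>0$, let $U_\varepsilon$ consist of two kinds of generators:

* *Long generators* $\big(x,\ \pi(x)+\varepsilon e(s)\delta_J\big)$, where $x$ is in a cell $J$ of slope $s$, at distance at least $\sqrt\varepsilon$ from its ends.
* *Short generators* $\big(v+\varepsilon y,\ \pi(v)+\varepsilon\psi(y)\big)$, where $v\in V$ and $y$ is in the domain of $\psi$. We say that these are attached to $v$.

Fix a multiple $N$ of $m$ with $\max\gamma_N\le\min(\kappa/2,\,1/6)$. Short generators lie above the graph of $\pi$ and have height at least $\varepsilon$. Those attached to $Z$ lie above the graph of $\gamma_N$. All other generators have height at least $\kappa/2$. So the height requirement for a frame holds with $h=\varepsilon$.

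The depth is bounded independently of $\varepsilon$. Among any $m$ generators attached to $Z$, some nonempty subcollection has attachment points adding up to 0. Since $\psi\ge\sigma$, it can be absorbed into the $\gamma$-term of (1) without increasing the total. So we need only lists with fewer than $m$ generators attached to $Z$, and of length at most
$$L=m+2\max\gamma/\kappa .$$
The same argument applies to subsets of $U_\varepsilon$, with or without notches.

**Lemma 5.** *Validity Lemma: For all small $\varepsilon$, $u_{U_\varepsilon}(f)\ge1$.*

*Proof.* Suppose a list as just described has total $T<1$ in (1) at $x=f$. Let its long generators be at $x_i\in J_i$ for $i\le p$, and its short ones at $v_j+\varepsilon y_j$ for $j\le r$. Write its last term as $\sigma(y)$. Since short generators lie above the graph of $\pi$, and $\sigma\ge\pi$, we must have $p\ge1$.

Put $y'=y+\varepsilon\sum y_j$ and
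$$\Phi=\sum\pi(x_i)+\sum\pi(v_j)+\sigma(y').$$
Then $\Phi\le1+O(\varepsilon)$, with a constant independent of the list. By validity of $\pi$, we have $\Phi\ge1$ after any change of the $x_i$ and $y'$ that preserves their sum.

Each $x_i$ can move by $\sqrt\varepsilon/2$ within its cell. If two of the cells had different slopes, opposite moves would lower $\Phi$ by a fixed multiple of $\sqrt\varepsilon$. This is impossible for small $\varepsilon$, so the cells have a common slope $s$.

Transferring part of $y'$ to $x_1$ lowers $\Phi$ at a rate of at least $\min(s^+-s,\ s-s^-)$. For the same reason, then, $|y'|<\sqrt\varepsilon/2$. We can therefore transfer all of it. This gives a path
$$x_1+y',\ x_2,\dots,x_p,\ v_1,\dots,v_r$$
with $x_1+y'\in J_1$, on which the values of $\pi$ add up to at most $1+O(\varepsilon)$.

On paths of length at most $L$ made from $V$ and cells of a common slope, this sum takes only finitely many values. For small $\varepsilon$ it must therefore be 1, and the path belongs to a pattern. Using $\psi(y_j)\ge e(s)+sy_j$ and $\sigma(y)\ge sy$, we get
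$$T\ \ge\ \sum\pi(x_i)+sy'+\sum\pi(v_j)+\varepsilon e(s)\Big(r+\sum\delta_{J_i}\Big)\ =\ 1+\varepsilon e(s)\Big(r+\sum\delta_{J_i}\Big).\tag{5}$$
The slack is nonnegative, so $T\ge1$, a contradiction. ∎

**Construction 2:** Take a pattern of slack zero and slope $s$. Let $Q_\varepsilon$ be the set of $(x_i)\in\prod J_i$ at distance at least $2\sqrt\varepsilon$ from the ends of the cells, with
$$\sum x_i+\sum(v_j+\varepsilon y_s)=f .$$
Form $p+r$ intervals by enlarging, by $\varepsilon$ on each side, the $p$ projections of $Q_\varepsilon$ and the $r$ points $v_j+\varepsilon y_s$. Over the first $p$ intervals take the long generators. Over the others take the short generators of the edge of slope $s$.

Let $W_\varepsilon$ be the union of these segments over all patterns of slack zero, together with the points $(v,\ \pi(v)+\varepsilon\psi(0))$ for $v\in V$.

**Theorem 6.** *Departure Theorem: For all small $\varepsilon>0$, $W_\varepsilon$ is a frame with $h=\varepsilon$ and $\rho=\varepsilon/2$. Let $\theta_\varepsilon$ be its facet from Construction 1, and put $\theta_0=\pi$. Then for some $\varepsilon_0>0$, the family $\theta_\varepsilon$, $0\le\varepsilon\le\varepsilon_0$, is a deformation.*

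*Proof.* *(A) Frames.* For small $\varepsilon$, each $Q_\varepsilon$ is nonempty. The ends of its projections are maxima or minima of continuous functions of $\varepsilon$, and they tend to the ends of the projections of $Q$.

Each pattern gives $k=p+r\ge3$ segments of slope $s$. On a solution, the computation in (5) holds with equality and the slack is zero. So the heights add up to 1.

For the margin, write a point of an enlarged interval as $x^0+t$, where $|t|\le\varepsilon$ and $x^0$ belongs to the set that was enlarged. Take a solution through $x^0$ from these unenlarged sets. Add $t$ to that coordinate and subtract $t/(k-1)$ from each of the others. The others remain at least $\varepsilon/2$ from the ends of their intervals.

Finally, $W_\varepsilon\subseteq U_\varepsilon$, so Lemma 5 shows that $W_\varepsilon$ is a frame.

*(B) Continuity.* The notched sets $W_\varepsilon^b$ vary continuously, have boundedly many pieces, and have depth at most $L$. By the Filling Lemma, as $\varepsilon\to0$ they tend to the graph of $\pi$ over $\overline X\cup V$.

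For this limiting set, the minimum (1) over lists of length at most $L$ is exactly $\pi$. It is at least $\pi$ by subadditivity. On $V\cup\{0\}$ equality is clear, and on segments of intermediate slope it follows from (∗). On a segment of extreme slope, use one endpoint and the $\gamma$-term.

Hence $u_{W_\varepsilon^b}\to\pi$ uniformly, and the Completion Lemma gives $\theta_\varepsilon\to\pi$. The Generator Lemma bounds the number of segments. ∎

### 4.4. The complete route

*Proof of Theorem 1.* If $\pi$ has two slopes, apply Theorem 3. Otherwise, Lemma 1 allows us to apply Theorem 6. Follow that deformation from $\pi$ to $\theta_{\varepsilon_0}$. Then follow Theorem 5 to a two-slope facet, and Theorem 3 to the mixed integer facet.

In the first two stages, $s^\pm$ are fixed and all slopes are slopes of $\pi$. In the last stage there are two slopes, which move monotonically to those of the mixed integer facet. ∎

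## 5. How many segments are needed?

*Proof of Theorem 2.* Part (a) is Theorem 6 if $\pi$ has an intermediate slope. Otherwise $\pi$ is itself a facet, and the constant deformation will do. We prove part (b).

*(A) Upper bound.* Use the fill-in of [2],
$$u(x)=\min_j\big(\pi(j/q)+\gamma(x-j/q)\big).$$
It is subadditive, vanishes at 0, has only the slopes $s^\pm$, and satisfies $\pi\le u\le\pi+K/q$. Between consecutive grid points only those two points matter, so it has at most $2q$ segments. With $N$ fixed so that $\gamma_N\le\pi$, its completion is a two-slope facet with $O(q)$ segments, within $K/q$ of $\pi$. Thus $S(\varepsilon)=O(1/\varepsilon)$.

*(B) Lower bound.* Choose a nondegenerate compact interval $J$ inside a free interval and interior to one segment of $\pi$. The slope $s$ of this segment is intermediate.

Consider paths $(x,y,z)$ with $x\in J\cup(f-J)$. The excess $\pi(x)+\pi(y)+\pi(z)-1$ vanishes only when $y=0$ or $z=0$. Write $\|y\|$ for the distance from $y$ to 0 in $G$. Comparing piecewise linear functions at the vertices of a common subdivision gives a constant $C$ with
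$$\min(\|y\|,\|z\|)\le C\big(\pi(x)+\pi(y)+\pi(z)-1\big).\tag{6}$$

Let $\theta$ be a piecewise linear facet within $\varepsilon$ of $\pi$. Suppose it is affine on a subinterval of $J$ of length $M\varepsilon$, where $M\ge9C$. Its slope $s_1$ there satisfies $|s_1-s|\le2/M$.

By Lemma 1, the middle third of this subinterval contains a point $x$ such that $x$ or $f-x$ is decomposable for $\theta$. The corresponding path has excess at most $3\varepsilon$ for $\pi$. By (6), it has a member $y$ with $0<|y|\le3C\varepsilon$. In the two cases we have, respectively,
$$\theta(y)=\theta(x)-\theta(x-y)\qquad\text{or}\qquad\theta(y)=\theta(x+y)-\theta(x).$$
Either way, $\theta(y)=s_1y$.

Fix $a>0$ with $\pi=\sigma$ on $[-2a,2a]$. For small $\varepsilon$, there is a positive integer $j$ with $a\le|jy|\le2a$. Subadditivity gives
$$\sigma(jy)-\varepsilon\le\theta(jy)\le s_1\,jy .$$
Therefore
$$\min(s^+-s,\ s-s^-)\le\varepsilon/a+2/M .$$
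This is false for a large fixed $M$ and all small $\varepsilon$. So $\theta$ has at least $|J|/(M\varepsilon)$ segments. ∎

The order of the mesh in [8] is therefore best possible exactly for the functions that have a free interval. The theorem also has an unexpected consequence for the mappings of [1, Section 3.6].

**Corollary 1.** *Mapping Corollary: Let $\pi$ be any piecewise linear minimal function for the right-hand side $jf$ modulo 1, where $j\ge2$ is an integer and $jf\notin\mathbb Z$. Then $x\mapsto\pi(jx)$ is a uniform limit of facets for $f$ with a bounded number of segments.*

*Proof.* This function is minimal for $f$ and vanishes at $1/j$. So it has no free interval. ∎

Thus a minimal function may need order $1/\varepsilon$ segments to be approximated by facets, while two copies of it side by side need only a bounded number.

## 6. Challenges

### 6.1. A uniform bound

Our bound on the number of segments depends on the starting facet, for instance through $\kappa$. Is there a bound that depends only on its number of segments?

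### 6.2. The indices

The merit index of [1] jumps along some of the families described there, and we have not tried to control it. Can the route be chosen so that the merit index is continuous, or so that the intersection index of neighboring facets tends to 1?

### 6.3. More dimensions

Our proofs are for one row. The Filling Lemma uses the fact that freezing a cell creates only finitely many new endpoints, and the notches use the order of points on a line. We do not know whether piecewise linear facets for two rows can always be joined with a bounded number of pieces.

## Appendix A – Proof of the filling lemma

We use progressive filling, the procedure familiar from max-min fairness [11]. The point to check is that it stops, although it keeps subdividing the cells.

First note that tight lists can be made to avoid any finite subset of $X$, with finitely many exceptions. Fix a member $x\in X$ of a tight list with $p\ge2$. If $p\ge3$, the other members in $X$ can be moved slightly to avoid the finite set while $x$ stays fixed. If $p=2$, the other member is determined by $x$ and the points of $V$ used, so it falls in the finite set for only finitely many $x$. Consequently, for any $D$, the projections of the patterns cover all but finitely many points of $X$. Enlarging $D$ costs any subfamily of patterns only finitely many covered points.

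Start at time $t=0$ with all cells *active*. An active cell has $\delta_J=-t$, so initially every slack is $r\ge0$. Let $t$ increase.

Whenever some patterns containing active cells have slack zero, add the endpoints of all their projections to $D$. The new cells inherit their values and status. Then *freeze* every active cell lying in one of these projections, keeping its present value from then on.

After this step, every pattern containing an active cell has positive slack. Indeed, its lists belong to an old pattern with the same slack, and if that slack had been zero, the cell would have been frozen. Also, all but finitely many frozen points belong to patterns of slack zero that use only frozen cells. These keep slack zero.

If an active cell remains, it belongs to some pattern. There are finitely many patterns, so there is a next freezing time, and no slack becomes negative before it.

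Suppose there were infinitely many freezing times $t_1<t_2<\cdots$. At time $t_\nu$, some pattern with $j\ge1$ active cells and $i\ge0$ frozen cells, counted with multiplicity, reaches slack zero. This gives
$$j\,t_\nu+t_{\nu_1}+\dots+t_{\nu_i}=r,\qquad \nu_1,\dots,\nu_i<\nu .$$
The integers $i,j,r$ are bounded, because tight lists have bounded length. Pass to a subsequence on which they are constant.

Every sequence of positive integers has a nondecreasing subsequence. So we may also assume that each of $\nu_1,\dots,\nu_i$ is nondecreasing. The left side is then strictly increasing, while the right side is constant. This is impossible.

The process therefore stops with $D$ finite and every cell frozen, which proves the lemma. ∎
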